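\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A parity obstruction for iterative tangential interpolation\\ of port-Hamiltonian systems}
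\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
IRKA-PH is a fixed-point iteration that selects the shifts and tangential directions for structure-preserving interpolation of port-Hamiltonian (descriptor) systems. We ask whether it has a real fixed point of order $r$ for a system with $m$ ports. If the proper part of the system has positive definite state dissipation and satisfies a Krylov rank condition, we show that the fixed point index equals the Euler characteristic of the Grassmannian of $r$-planes in $\R^{r+m-1}$. A fixed point then exists unless $m$ is even and $r$ is odd, and we obtain a sharp lower bound for the generic number of fixed points. In the exceptional case, non-existence is typical under weak damping: if $m$ and the state dimension $n$ are even and $r\le n-m+1$ is odd, then almost every lossless system has a neighbourhood in which no asymptotically stable system has a fixed point of order $r$, whichever Hamiltonian is chosen. For almost all two-port RCL ladders with $N$ sections and sufficiently small positive losses in every element, a fixed point of order $r<N$ exists if and only if $r$ is even.
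\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) models describe how a physical system stores, exchanges and dissipates energy. They are passive, and they keep their form under power-conserving interconnection. When a large component of a network is replaced by a reduced-order model (ROM), one therefore wants the ROM to be a pH system as well.

Galerkin projection onto a tangential rational Krylov space achieves this for any choice of shifts and directions. To make a good choice, Gugercin, Polyuga, Beattie and van der Schaft \cite{GPBS} introduced IRKA-PH, which repeatedly replaces the shifts by the mirrored poles of the current ROM and the directions by its residue directions. The iteration was carried over to pH descriptor systems (pH-DAEs) in \cite{BGM} and, for every differentiation index, in the Rosenbrock framework of Moser and Lohmann \cite{ML}. Following Breiten and Unger \cite{BU}, that framework also allows the Hamiltonian to be exchanged for any other solution of the Kalman-Yakubovich-Popov (KYP) inequality.

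The $\mathcal H_2$ optimality conditions that motivate the method are enforced only at a fixed point. For the unstructured, two-sided IRKA \cite{GAB}, fixed points are supplied by minimizers of the $\mathcal H_2$ error. In the scalar case, the index sum of the critical points of this error is known \cite{BO}, and their complex number has recently been determined \cite{LKD}. IRKA-PH keeps only one of the three groups of optimality conditions and replaces the others by a Galerkin condition, so minimizers need not be fixed points. The closest existence theorem that we know of concerns another one-sided scheme, the scalar discrete-time Steiglitz-McBride iteration \cite{RMA}. This leads to the question of the present work, which does not appear to have been studied: Does IRKA-PH have a fixed point at all, and if it does not, can a change of Hamiltonian create one?

The answer depends on the parities of the number of ports $m$ and the reduced order $r$. Let
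\begin{equation}\label{eq:chi}
\chi(m,r):=\begin{cases}
0 & \text{if $m$ is even and $r$ is odd},\\[2pt]
\dbinom{\lfloor r/2\rfloor+\lfloor (m-1)/2\rfloor}{\lfloor r/2\rfloor} & \text{otherwise},
\end{cases}
\end{equation}
which is the Euler characteristic of the Grassmannian of $r$-planes in $\R^{r+m-1}$. We call a system \emph{admissible} if the state dissipation matrix of its proper part is positive definite and its first $r+1$ Krylov blocks are linearly independent. All systems and ROMs are real. We show that
\begin{itemize}
\item[(i)] every admissible system has fixed point index $\chi(m,r)$, and hence a fixed point (possibly with repeated shifts) unless $m$ is even and $r$ is odd,
\item[(ii)] generic admissible systems have at least $\chi(m,r)$ fixed points, all with distinct shifts, and this number is attained on an open set of systems for all $m$ and $r$,
\item[(iii)] if $m$ and the state dimension $n$ are even and $r\le n-m+1$ is odd, then near almost every lossless system there is no fixed point of order $r$ for any Hamiltonian, and
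\item[(iv)] this obstruction occurs in the two-port ladder network of \cite[Example 1]{GPBS}, for almost all capacitances and inductances and sufficiently small losses.
\end{itemize}
In cases (iii) and (iv), the equations that the iteration tries to solve have no solution. Restarts, relaxation and Newton-type acceleration therefore cannot help.

Section \ref{sec:prelim} formulates IRKA-PH as a map on a manifold. Section \ref{sec:approach} proves (i) and (ii) with the help of a system on which the iteration can be solved exactly. Section \ref{sec:ext} treats semi-definite dissipation and proves (iii). Ladder networks and concluding remarks follow in Sections \ref{sec:ladder} and \ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. We write $^*$ for the conjugate transpose, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $e_j$ for the unit vectors. ``Almost every'' refers to Lebesgue measure.

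\subsection{Port-Hamiltonian descriptor systems}

A regular descriptor system is a pH-DAE if its Rosenbrock system matrix has the form $s\diag(E,0)+\Gamma+W$ with $\Gamma$ skew-symmetric and $E,W$ symmetric positive semi-definite. By \cite[Section 3]{ML}, the transfer function of a pH-DAE in staircase form is the sum of a term $sD_\infty$ and the transfer function of a \emph{proper subsystem}, which is a pH system with positive definite descriptor matrix. The method of \cite{ML} keeps $sD_\infty$ and amounts to a Galerkin projection of the proper subsystem onto its tangential Krylov space. The iteration \cite[Algorithm 2]{ML} thus depends on the proper subsystem only, and $n$ and $r$ will denote the full and reduced order of this subsystem.

After a congruence transformation, the proper subsystem reads
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad A=J-R\in\R^{n\times n},\quad B\in\R^{n\times m},
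\end{equation}
with $J=-J^\T$ and $R=R^\T\ge0$. As usual in $\mathcal H_2$ approximation, we assume that $A$ is Hurwitz. A \emph{Hamiltonian} of \eqref{eq:sys} is a solution $X=X^\T>0$ of the KYP inequality
\begin{equation}\label{eq:kyp}
\begin{bmatrix}-A^\T X-XA & C^\T-XB\\ C-B^\T X& D+D^\T\end{bmatrix}\ge0 .
\end{equation}
The pH structure means that $X=I$ is a solution. Reducing with another Hamiltonian \cite[Section 4.4]{ML} means using $XV$ in place of $V$ as the left projection matrix. Equivalently, $(A,B)$ is replaced by
\begin{equation}\label{eq:change}
(X^{1/2}AX^{-1/2},\,X^{1/2}B).
\end{equation}

\subsection{Interpolatory model reduction and IRKA-PH}

Following \cite{GVV}, we encode interpolation data by a controllable pair $(F,L)\in\R^{r\times r}\times\R^{r\times m}$ with $F$ Hurwitz, and define $V\in\R^{n\times r}$ by
\begin{equation}\label{eq:sylv}
AV+VF^\T+BL^\T=0 .
\end{equation}
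If $F^\T t=\lambda t$, then $Vt=(\sigma I-A)^{-1}Bb$ with the shift $\sigma=-\lambda$ and the direction $b=L^\T t$. For distinct shifts, the similarity class $[F,L]=\{(TFT^{-1},TL):\det T\neq0\}$ therefore records the usual interpolation data up to ordering and scaling of the directions. Jordan blocks correspond to Hermite interpolation. Let $\cM$ be the set of all these classes.

If $\rank V=r$, the ROM has the state and input matrices
\begin{equation}\label{eq:rom}
\widehat L=(V^\T V)^{-1}V^\T B,\qquad \widehat F=(V^\T V)^{-1}V^\T AV=-F^\T-\widehat LL^\T .
\end{equation}

\begin{definition}
The \emph{IRKA-PH map} is $\Phi[F,L]:=[\widehat F,\widehat L]$. It is defined on the classes in $\cM$ for which $\rank V=r$ and $[\widehat F,\widehat L]\in\cM$. A \emph{fixed point of order $r$} is a class with $\Phi[F,L]=[F,L]$.
\end{definition}

\begin{example}\label{ex:rot}
Let $A=\left[\begin{smallmatrix}-1&-\omega\\ \omega&-1\end{smallmatrix}\right]$ with $\omega>0$, $B=I_2$ and $r=1$. Every Galerkin ROM has the pole $-1$, so the shift equals $1$ after one step. From then on, the direction is updated by $b\mapsto(I-A)^{-1}b$, which rotates it by $\arctan(\omega/2)$. A stopping test based on the shifts reports convergence, although there is no fixed point.
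\end{example}

By transforming its controllability Gramian to the identity, every class in $\cM$ can be represented by a \emph{normalized} pair, that is, one with
\begin{equation}\label{eq:norm}
F+F^\T+LL^\T=0 .
\end{equation}
The next lemma is the tangential form of known relations between rational Krylov projection and the ADI iteration \cite{DKS,FG,WP}.

\begin{lemma}\label{lem:fix}
Let $(F,L)$ be normalized, and set $B_\perp:=B-VL$ and $Z:=VV^\T$.
\begin{itemize}
\item[(a)] We have
\begin{equation}\label{eq:res}
AV=VF-B_\perp L^\T,\qquad AZ+ZA^\T+BB^\T=B_\perp B_\perp^\T .
\end{equation}
\item[(b)] The class $[F,L]$ is a fixed point if and only if $\rank V=r$ and $V^\T B_\perp=0$. In this case $(\widehat F,\widehat L)=(F,L)$ and $B_\perp=(I-\Pi)B$, where $\Pi$ is the orthogonal projector onto $\range V$.
\item[(c)] If a symmetric matrix $Z'\ge0$ of rank $k\ge1$ satisfies $(AZ'+Z'A^\T+BB^\T)Z'=0$, then $\range Z'$ is the projection space of a fixed point of order $k$.
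\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by substituting \eqref{eq:sylv} and \eqref{eq:norm}.

(b) If $\rank V=r$ and $V^\T B_\perp=0$, then $\widehat L=L$, and \eqref{eq:rom} and \eqref{eq:norm} give $\widehat F=F$. Conversely, let $(\widehat F,\widehat L)=(TFT^{-1},TL)$. Then \eqref{eq:rom} yields
\begin{equation}\label{eq:gram}
FT^{-1}+T^{-1}F^\T+LL^\T=0 .
\end{equation}
This Lyapunov equation has the unique solution $T^{-1}=I$, so $\widehat L=L$, which means $V^\T B_\perp=0$.

(c) Write $Z'=UZ_1U^\T$ with $U^\T U=I_k$ and $Z_1>0$, and put $F_1=U^\T AU$, $L_1=U^\T B$. The assumption says that $V_1=UZ_1$ solves $AV_1+V_1F_1^\T+BL_1^\T=0$. If $F_1^\T t=\lambda t$ with $t\neq0$, this gives
\[
(A+\lambda I)V_1t=-BL_1^\T t,\qquad 2\re\lambda\; t^*Z_1t=-\|L_1^\T t\|^2 .
\]
If $L_1^\T t$ were zero, $A$ would have an imaginary eigenvalue. Hence $(F_1,L_1)$ is controllable and $F_1$ is Hurwitz. Projection onto $\range V_1=\range U$ reproduces this pair.
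\end{proof}

\begin{remark}
No fixed points are lost by requiring $F$ to be Hurwitz. The poles of a Galerkin ROM lie in the closed left half-plane, and \eqref{eq:gram} has no solution if a controllable pair has an imaginary eigenvalue.
\end{remark}

\subsection{Coordinates and the fixed point index}

The Cayley transform
\[
F_c:=(I+F)(I-F)^{-1},\qquad L_c:=\sqrt2\,(I-F)^{-1}L=\tfrac1{\sqrt2}(I+F_c)L
\]
maps the Hurwitz pairs diffeomorphically onto the pairs with spectral radius less than one. It respects similarity and controllability. If $(A_c,B_c)$ is the transform of $(A,B)$, then \eqref{eq:sylv} is equivalent to
\begin{equation}\label{eq:stein}
V=A_cVF_c^\T+B_cL_c^\T .
\end{equation}

By Hazewinkel and Kalman \cite{HK}, $\cM$ is a smooth manifold of dimension $rm$, and it is covered by the following charts. Let $l_1,\dots,l_m$ be the columns of $L_c$, and let $\kappa\in\mathbb N_0^m$ with $\kappa_1+\dots+\kappa_m=r$. The \emph{chart $\kappa$} consists of the classes for which the vectors $F_c^kl_i$, $0\le k<\kappa_i$, form a basis. Its coordinates $x_{ijk}$ are defined by
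\begin{equation}\label{eq:chart}
F_c^{\kappa_j}l_j=\sum_{i=1}^m\sum_{k<\kappa_i}x_{ijk}F_c^kl_i,\qquad j=1,\dots,m .
\end{equation}
At the origin $o_\kappa$ of this chart, $F_c$ is nilpotent and $\kappa_j$ is the least $k$ with $F_c^kl_j=0$. In particular, different charts have different origins. The tangent space of $\cM$ at $[F,L]$ consists of all variations $(\delta F,\delta L)$ modulo those of the form $(TF-FT,TL)$.

We use the fixed point index \cite{Dold,GD}. It assigns an integer to every continuous map $\Phi$ from an open subset of $\cM$ to $\cM$ whose fixed point set is compact, and it has the following properties.
\begin{itemize}
\item[(I1)] The index is constant along a homotopy that is defined on an open subset of $\cM\times[0,1]$ and whose fixed points form a compact subset of it.
\item[(I2)] If all fixed points are \emph{nondegenerate}, i.e.\ $\det(I-\mathrm d\Phi)\ne0$, then the index is the sum of the signs of these determinants. In particular, it is zero if there is no fixed point.
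\end{itemize}

\section{Our approach}\label{sec:approach}

The argument has three parts. We first show that fixed points cannot leave a compact part of $\cM$. We then construct a system for which $\Phi$ is linear in every chart. Finally, we connect an arbitrary admissible system to this one.

\subsection{Admissible systems}

\begin{definition}
The pair $(A,B)$ is \emph{admissible} for the order $r$ if
\[
R>0\qquad\text{and}\qquad\rank\,[B,AB,\dots,A^rB]=m(r+1).
\]
\end{definition}

The rank condition holds for almost all pairs with $n\ge m(r+1)$. It excludes a breakdown of the projection.

\begin{lemma}\label{lem:rank}
If $(A,B)$ is admissible, then $[V,B]$ has full column rank for every $[F,L]\in\cM$.
\end{lemma}

\begin{proof}
Let $p$ be the characteristic polynomial of $-F^\T$ and write $(p(s)-p(z))/(s-z)=\sum_{j<r}s^jp_j(z)$, where $p_j$ is monic of degree $r-1-j$. From \eqref{eq:sylv} and $p(-F^\T)=0$ we get
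\[
p(A)V=-\sum_{j<r}A^jBL^\T p_j(-F^\T).
\]
Let $Vy+Bu=0$ and apply $p(A)$. The coefficient of $A^rB$ gives $u=0$. The other coefficients then give $L^\T p_j(-F^\T)y=0$ for all $j<r$, so $y=0$ by controllability of $(F,L)$.
\end{proof}

\begin{lemma}\label{lem:compact}
A set of normalized pairs with uniformly bounded eigenvalues is bounded. For $\alpha,\beta>0$, the set $\cK(\alpha,\beta)$ of classes in $\cM$ whose eigenvalues satisfy $\re\lambda\le-\alpha$ and $|\lambda|\le\beta$ is compact, and so is the set of their normalized representatives.
\end{lemma}

\begin{proof}
By \eqref{eq:norm}, $\|L\|_{\rm F}^2=-2\tr F$ is bounded. If $U^*FU$ is a Schur form, its strictly upper triangular part equals that of $-U^*LL^\T U$, so $F$ is bounded too. A limit of normalized representatives of $\cK(\alpha,\beta)$ is Hurwitz and satisfies \eqref{eq:norm}. Its Gramian is the identity, so it is controllable.
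\end{proof}

The poles of a Galerkin ROM lie in the numerical range of $A$. Hence all fixed points belong to $\cK(\alpha,\beta)$ whenever $R\ge\alpha I$ and $\|A\|\le\beta$.

\subsection{An exactly solvable system}\label{sec:model}

We temporarily allow the state space to be the Hilbert space of square-summable sequences $(y_0,y_1,\dots)$ of blocks $y_k\in\R^m$. The definition of $\Phi$, parts (a) and (b) of Lemma \ref{lem:fix} and the preceding observation apply without change to bounded operators with $R\ge\alpha I$.

Let $\Delta=\diag(d_1,\dots,d_m)^{1/2}$ with $d_j>0$. We define the \emph{reference system} $(A,B)$ by its Cayley transform
\[
A_c(y_0,y_1,\dots)=\tfrac12(0,y_0,y_1,\dots),\qquad B_cu=(\Delta u,0,0,\dots).
\]
Since $\|A_c\|=\frac12$, the operator $A=(A_c-I)(A_c+I)^{-1}$ has norm at most $3$. For $x=(I+A_c)y$ we have $x^\T Ax=\|A_cy\|^2-\|y\|^2\le-\frac13\|x\|^2$, so $R\ge\frac13I$. The blocks of $B=\sqrt2(I+A_c)^{-1}B_c$ and of the solution $V$ of \eqref{eq:stein} are
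\begin{equation}\label{eq:blocks}
B_k=\sqrt2\,(-\tfrac12)^k\Delta,\qquad V_k=2^{-k}\Delta L_c^\T(F_c^\T)^k .
\end{equation}
In particular, $V$ has rank $r$ for all data.

\begin{lemma}\label{lem:model}
For the reference system, $\Phi$ is defined on all of $\cM$ and acts on Cayley transforms by
\[
(F_c,L_c)\mapsto(\tfrac14F_c,\;L_c\Delta^2).
\]
It maps each chart $\kappa$ into itself, and there it is given by
\begin{equation}\label{eq:linear}
x_{ijk}\mapsto4^{\,k-\kappa_j}\,\frac{d_j}{d_i}\,x_{ijk}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(F',L')$ be the pair with Cayley transform $(\frac14F_c,L_c\Delta^2)$, and let $M=V^\T V$. Summing the series given by \eqref{eq:blocks}, we obtain
\[
V^\T B=\sqrt2\,(I+\tfrac14F_c)^{-1}L_c\Delta^2=L',\qquad M=(\tfrac14F_c)MF_c^\T+(L_c\Delta^2)L_c^\T .
\]
By the equivalence of \eqref{eq:sylv} and \eqref{eq:stein}, the second equation means $F'M+MF^\T+L'L^\T=0$. Thus \eqref{eq:rom} gives $\widehat L=M^{-1}L'$ and $\widehat F=M^{-1}F'M$, and so $\Phi[F,L]=[F',L']$. Substitution in \eqref{eq:chart} yields \eqref{eq:linear}.
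\end{proof}

\subsection{The number of fixed points}

The numbers \eqref{eq:chi} have the generating function
\begin{equation}\label{eq:gen}
\sum_{r\ge0}\chi(m,r)z^r=\frac1{(1-z)^{\lceil m/2\rceil}(1+z)^{\lfloor m/2\rfloor}} .
\end{equation}
Indeed, the right-hand side is $(1-z^2)^{-k}$ for $m=2k$ and $(1+z)(1-z^2)^{-k-1}$ for $m=2k+1$.

\begin{theorem}\label{thm:index}
Let $(A,B)$ be admissible for the order $r$. Then the fixed points of order $r$ form a compact set, and the index of $\Phi$ is $\chi(m,r)$. In particular, a fixed point exists if $m$ is odd or $r$ is even.
\end{theorem}

\begin{proof}
Let $(A',B')$ be the reference system with $d_j=4^{(r+1)j}$, and consider the pairs
\[
A_t=\begin{bmatrix}A&0\\0&A'\end{bmatrix},\qquad B_t=\begin{bmatrix}\sqrt{1-t}\,B\\ \sqrt t\,B'\end{bmatrix},\qquad t\in[0,1].
\]
Their matrices $V_t^\T V_t$ and $V_t^\T B_t$ are convex combinations of those of the two systems. By Lemma \ref{lem:rank} and \eqref{eq:blocks}, $V_t$ always has rank $r$. The associated maps form a homotopy between the two IRKA-PH maps, defined on an open subset of $\cM\times[0,1]$. All its fixed points lie in one set $\cK(\alpha,\beta)\times[0,1]$. By Lemma \ref{lem:fix}(b), they are described there by the closed condition $V_t^\T B_t=V_t^\T V_tL$ on normalized pairs. They therefore form a compact set by Lemma \ref{lem:compact}, and by (I1) it suffices to compute the index for the reference system.

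Since $|k-\kappa_j|\le r$, the factor in \eqref{eq:linear} exceeds one if $j>i$ and lies in $(0,1)$ if $j<i$. For $j=i$ it lies in $(0,1)$ because $k<\kappa_i$. The fixed points are thus exactly the origins $o_\kappa$, and they are nondegenerate. At $o_\kappa$, the number of factors greater than one is $\sum_i(m-i)\kappa_i$. By (I2), the index is
\[
\sum_{\kappa_1+\dots+\kappa_m=r}(-1)^{\sum_i(m-i)\kappa_i},
\]
which is the coefficient of $z^r$ in $\prod_{i=1}^m(1-(-1)^{m-i}z)^{-1}$. This product is \eqref{eq:gen}.
\end{proof}

To turn the index into a count, we vary the Hamiltonian. Let $\Phi_X$ be the IRKA-PH map of \eqref{eq:change}. In the original coordinates, $V$ does not depend on $X$, and $\widehat L=(V^\T XV)^{-1}V^\T XB$. At a normalized fixed point of $\Phi_X$, a symmetric variation $\delta X$ therefore changes the ROM by
\begin{equation}\label{eq:var}
\delta\widehat L=\xi:=(V^\T XV)^{-1}V^\T\delta X\,(B-VL),\qquad\delta\widehat F=-\xi L^\T .
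\end{equation}
Let $\cX$ be the open set of all $X=X^\T>0$ with $A^\T X+XA<0$. If \eqref{eq:kyp} has a strict solution, then its solutions form a convex set with nonempty interior, and almost all of them lie in $\cX$.

\begin{theorem}\label{thm:generic}
Let $(A,B)$ be admissible for the order $r$. For almost every $X\in\cX$, all fixed points of $\Phi_X$ are nondegenerate and have distinct shifts, and their number is finite and at least $\chi(m,r)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rank}, $[V,B-VL]$ has full column rank, so $\xi$ in \eqref{eq:var} takes every value in $\R^{r\times m}$. If $(-\xi L^\T,\xi)=(TF-FT,TL)$, then \eqref{eq:norm} gives $FT+TF^\T=0$, so $T=0$ and $\xi=0$. Since $\dim\cM=rm$, the derivative of $\Phi_X$ with respect to $X$ is surjective at every fixed point.

Consequently, $\mathcal N=\{(X,p):\Phi_X(p)=p\}$ is a manifold of the same dimension as $\cX$, and its projection to $\cM$ is a submersion. By Sard's theorem, almost every $X$ is a regular value of the projection $\mathcal N\to\cX$, which means that all fixed points of $\Phi_X$ are nondegenerate. The classes with a repeated eigenvalue form a null set in $\cM$. Its preimage in $\mathcal N$ is a null set, and so is the image of this preimage in $\cX$. Finally, \eqref{eq:change} is admissible for every $X\in\cX$, so Theorem \ref{thm:index} and (I2) give the count.
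\end{proof}

The reference system used in Theorem \ref{thm:index} has $\binom{r+m-1}{r}$ fixed points, whose signs partly cancel. We now show that the cancelling pairs can all be removed.

\begin{theorem}\label{thm:sharp}
For all $m,r\ge1$, there are a dimension $n$ and a nonempty open set of admissible pairs with exactly $\chi(m,r)$ fixed points of order $r$.
\end{theorem}

\begin{proof}
\emph{Step 1: Equal weights.} Let $\Phi_0$ be the map of the reference system with $\Delta=I$. In the chart $\kappa$, it keeps the coordinates $x'=(x_{ij\kappa_j})_{\kappa_i>\kappa_j}$ and multiplies the remaining coordinates $x''$ by factors different from one. Its fixed points therefore form a compact manifold $\cF$, given by $x''=0$.

Orthogonal matrices $Q\in\R^{m\times m}$ act on $\cM$ by $[F,L]Q=[F,LQ]$, and this action commutes with $\Phi_0$. At a point of $\cF$ in the chart $\kappa$, the vectors $u_j=e_j-\sum_{\kappa_i>\kappa_j}x_{ij\kappa_j}e_i$ form a basis of $\R^m$ with $F_c^{\kappa_j}L_cu_j=0$. Orthonormalizing them in the order of increasing $\kappa_j$ preserves these relations. By controllability, the resulting orthogonal matrix moves the point to $o_\kappa$. Thus $\cF$ is the union of the orbits of the origins.

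A matrix $Q$ fixes $o_\kappa$ if and only if $Q_{ij}=0$ for $\kappa_i>\kappa_j$. For orthogonal $Q$, this means that $Q$ commutes with $\diag(\kappa)$. Moreover, two origins lie in the same orbit exactly when their indices differ by a permutation, as the Jordan form of $F_c$ shows. Hence $o_\kappa Q\mapsto Q^\T\diag(\kappa)Q$ identifies $\cF$ with the manifold of symmetric $m\times m$ matrices $Y$ with eigenvalues in $\mathbb N_0$ and trace $r$.

\emph{Step 2: A vector field with $\chi(m,r)$ zeros.} For skew-symmetric $\Omega\in\R^{m\times m}$, let $v$ be the vector field on $\cF$ generated by the action of $\exp(t\Omega/2)$, that is, $v(Y)=\frac12(Y\Omega-\Omega Y)$. Let $\Omega$ have simple eigenvalues. Then $v(Y)=0$ if and only if $Y$ is a multiple of the identity on each of the $\lfloor m/2\rfloor$ invariant planes of $\Omega$ and, for odd $m$, on its kernel. By \eqref{eq:gen}, $\cF$ contains $\chi(m,r)$ such matrices.

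These zeros are nondegenerate. Indeed, such a $Y$ is a polynomial in $\Omega$, so a tangent vector at $Y$ that commutes with $\Omega$ also commutes with $Y$. But tangent vectors are commutators with $Y$ and hence orthogonal to all matrices commuting with $Y$.

\emph{Step 3: Realizing $v$ by a change of Hamiltonian.} Let $K$ be the symmetric operator whose only nonzero blocks are
\[
K_{k+1,k}=(k+1)\Omega=-K_{k,k+1},\qquad 0\le k<r,
\]
and let $\Phi_\eta$ be the map for $X=I+\eta K$. We claim that, on $\cF$, the $x'$-component of $\partial_\eta\Phi_\eta|_{\eta=0}$ equals $v$. This component is the projection onto the tangent space of $\cF$ along $\range(I-\mathrm d\Phi_0)$, so it does not depend on the chart. The construction is equivariant when $[F,L]$ and $\Omega$ are replaced by $[F,LQ]$ and $Q^\T\Omega Q$. It therefore suffices to prove the claim at $o_\kappa$ for every skew-symmetric $\Omega$.

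Represent $o_\kappa$ so that $f_{ik}=F_c^kl_i$, $k<\kappa_i$, is the standard basis of $\R^r$. Then $F_cF_c^\T+L_cL_c^\T=I$, so $(F,L)$ is normalized. Fix $j$ and put $b=\kappa_j$. We have $Le_j=\sqrt2\sum_{k<b}(-1)^kf_{jk}$, and $Vf_{ik}$ has the single nonzero block $2^{-k}e_i$ in position $k$. Hence $y=(B-VL)e_j$ has the blocks $y_k=0$ for $k<b$ and $y_k=\sqrt2(-\frac12)^ke_j$ for $k\ge b$. By \eqref{eq:var} with $\delta X=K$, the coefficient of $f_{ik}$ in $\xi e_j$ is
\[
\xi_{ik}=2^ke_i^\T\Omega\,\bigl(ky_{k-1}-(k+1)y_{k+1}\bigr).
\]
For $\kappa_i>b$, and with the convention $\xi_{i,-1}=0$, this gives
\begin{equation}\label{eq:xi}
\xi_{ib}=\frac{(-1)^b(b+1)}{\sqrt2}\,\Omega_{ij},\qquad \xi_{i,b-1}=-\frac{(-1)^b\,b}{\sqrt2}\,\Omega_{ij}.
\end{equation}
With $\zeta=(I+F_c)\xi/\sqrt2$, the variation \eqref{eq:var} changes the Cayley transform by
\[
\delta F_c=-\tfrac1{\sqrt2}\,\zeta L^\T(I+F_c),\qquad\delta L_c=\tfrac1{\sqrt2}\,\delta F_c\,L+\zeta .
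\]
If $b\ge1$, then $\delta F_cf_{jk}=0$ for $k<b-1$, $\delta F_cf_{j,b-1}=(-1)^b\zeta e_j$ and $\delta l_j=0$. If $b=0$, then $\delta l_j=\zeta e_j$. In both cases, $\delta(F_c^bl_j)=(-1)^b\zeta e_j$. Differentiating \eqref{eq:chart} at $x=0$ and using \eqref{eq:xi}, we find
\[
\delta x_{ijb}=\frac{(-1)^b}{\sqrt2}\,(\xi_{ib}+\xi_{i,b-1})=\tfrac12\Omega_{ij}.
\]
The field $v$ is the variation $\delta F_c=0$, $\delta L_c=\frac12L_c\Omega$, which gives the same value. This proves the claim.

\emph{Step 4: Counting and truncation.} For small $\eta$, all fixed points of $\Phi_\eta$ lie in one set $\cK(\alpha,\beta)$, so they approach $\cF$ as $\eta\to0$. Near a point of $\cF$, the implicit function theorem solves the $x''$-part of the fixed point equation by a smooth function $x''=O(\eta)$ of $(x',\eta)$. After division by $\eta\ne0$, the $x'$-part becomes the smooth equation $v(x')+O(\eta)=0$. By Step 2, $\Phi_\eta$ has exactly $\chi(m,r)$ fixed points for small $\eta\neq0$, and they are nondegenerate.

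Fix such an $\eta$ and keep only the first $\nu\ge r+1$ blocks of $A_c$, $B_c$ and $X$. The bounds $\|A\|\le3$ and $R\ge\frac13I$ persist. The truncated pair consists of $m$ copies of a controllable single-input pair of order $\nu$, so its transform \eqref{eq:change} is admissible, and its fixed points lie in a set $\cK(\alpha,\beta)$ independent of $\nu$. Its matrices $B$ and $V$ are the truncations of \eqref{eq:blocks}, so its IRKA-PH map converges to $\Phi_\eta$ in $C^1$ on compact sets as $\nu\to\infty$. For large $\nu$, it has exactly $\chi(m,r)$ fixed points, all nondegenerate. By the same reasoning, this holds for all nearby pairs.
\end{proof}

\subsection{Discussion}

For $m=1$, Theorem \ref{thm:index} shows that the pseudo $\mathcal H_2$-optimal shifts of \cite{FG}, for which ADI and Galerkin projection coincide, exist for every controllable pair with $A+A^\T<0$ and every $r<n$, if repetitions are allowed. The index is then one, as in the theorem of Baratchart and Olivi \cite{BO} for the critical points of the $\mathcal H_2$ error.

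With several ports, the manifold $\cM$ has nontrivial topology. Helmke \cite{Helmke} showed, by a cell decomposition indexed by the same vectors $\kappa$, that the space of controllable pairs modulo similarity has the mod 2 homology of a Grassmannian. This suggests the value \eqref{eq:chi}, and the count of expanding weights in \eqref{eq:linear} is the standard device for torus actions \cite{BB}. Since $\cM$ is not compact and $\Phi$ is in general only partially defined, we have used the reference system in place of the Lefschetz theorem.

The topology also forces non-uniqueness. By Theorem \ref{thm:generic}, a generic admissible system has more than one fixed point as soon as $m\ge3$, $r\ge2$ and $\chi(m,r)\ne0$. For ten ports and $r=40$, it has at least $\binom{24}{4}=10\,626$ of them. We make no claim about how many are attracting.

\section{Semi-definite and weak dissipation}\label{sec:ext}

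Circuit models often have a singular matrix $R$, and the same is true of the representation given by the minimal KYP solution when $n>m$. Neither result of this section assumes admissibility.

\subsection{Existence for semi-definite dissipation}

The conclusion of Theorem \ref{thm:index} can fail for singular $R$. Let $A=\left[\begin{smallmatrix}0&1\\-1&-c\end{smallmatrix}\right]$, $B=e_2$ and $r=1$. The shift is updated by $\sigma\mapsto c\sigma^2/(1+\sigma^2)$, which has no positive fixed point for $0<c<2$. In this example $RA^{-1}B=0$, and a degeneracy of this kind is the only possible cause of failure. To state this, we regard $\Pi=0$, $B_\perp=B$ as a fixed point of order zero.

\begin{theorem}\label{thm:semi}
Let $A$ be Hurwitz with $R\ge0$, and let $m$ be odd or $r$ be even. If there is no fixed point of order $r$, then there is a fixed point of some order $k<r$ such that
\begin{equation}\label{eq:block}
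R(\ii\omega I-A)^{-1}B_\perp u=0\qquad\text{for some }\omega\in\R,\ u\in\C^m\setminus\{0\}.
\end{equation}
\end{theorem}

\begin{proof}
Take any admissible pair $(A',B')$. For $\varepsilon>0$, the pair $A_\varepsilon=\diag(A-\varepsilon I,A')$, $B_\varepsilon=\left[\begin{smallmatrix}B\\ \varepsilon B'\end{smallmatrix}\right]$ is admissible, so it has a normalized fixed point $(F_\varepsilon,L_\varepsilon)$. By Lemma \ref{lem:compact}, these pairs converge to some $(F,L)$ along a sequence $\varepsilon\to0$. Since $A$ and $A'$ are Hurwitz and the eigenvalues of $F$ have nonpositive real parts, \eqref{eq:sylv} remains uniquely solvable in the limit. Hence $V_\varepsilon\to\left[\begin{smallmatrix}V\\0\end{smallmatrix}\right]$ and $B_{\perp,\varepsilon}\to\left[\begin{smallmatrix}B_\perp\\0\end{smallmatrix}\right]$ with $B_\perp=B-VL$, and the relations \eqref{eq:norm}, \eqref{eq:res} and $V^\T B_\perp=0$ persist. By Lemma \ref{lem:fix}(c), $\range V$ belongs to a fixed point of order $k=\rank V$, and $B_\perp=(I-\Pi)B$. By assumption, $k<r$.

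If $B_\perp$ has a nontrivial kernel, \eqref{eq:block} holds. Assume that it does not. For $y\in\ker V$, \eqref{eq:res} gives $VFy=B_\perp L^\T y$, and both sides vanish because they are orthogonal. So $\ker V\ne\{0\}$ is $F$-invariant and contained in $\ker L^\T$. By \eqref{eq:norm}, $F$ has an eigenvalue $\ii\omega$.

Choose eigenpairs $F_\varepsilon y_\varepsilon=\lambda_\varepsilon y_\varepsilon$ with $\lambda_\varepsilon\to\ii\omega$, scaled so that $x_\varepsilon=V_\varepsilon y_\varepsilon$ is a unit vector. With $u_\varepsilon=L_\varepsilon^\T y_\varepsilon$, \eqref{eq:res} yields
\[
(\lambda_\varepsilon I-A_\varepsilon)x_\varepsilon=B_{\perp,\varepsilon}u_\varepsilon,\qquad x_\varepsilon^*A_\varepsilon x_\varepsilon=\lambda_\varepsilon .
\]
The vectors $u_\varepsilon$ are bounded because $B_\perp$ has full column rank. Pass to a convergent subsequence. The second block of the limit of $x_\varepsilon$ vanishes since $A'$ is Hurwitz. The first block is a unit vector $x$ with $(\ii\omega I-A)x=B_\perp u$ and $x^*Rx=0$. Thus $u\ne0$ and $Rx=0$.
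\end{proof}

By \eqref{eq:res}, the state error of a ROM at a normalized fixed point is
\[
(sI-A)^{-1}B-V(sI-F)^{-1}L=(sI-A)^{-1}B_\perp\bigl(I-L^\T(sI-F)^{-1}L\bigr),
\]
and the last factor is unitary on the imaginary axis. Condition \eqref{eq:block} thus says that a smaller ROM already reproduces $Rx$ exactly for one harmonic input.

\subsection{Non-existence for weak dissipation}

We turn to even $m$ and odd $r$, where the index gives no information. Consider a lossless system
\begin{equation}\label{eq:lossless}
(A,B,C,D)=(J_0,B_0,B_0^\T,D_0),\qquad J_0=-J_0^\T,\quad D_0=-D_0^\T,
\end{equation}
of even order $n$, such that $J_0$ has $n$ distinct eigenvalues $\pm\ii\omega_1,\dots,\pm\ii\omega_{n/2}$. Let $P_j$ be the orthogonal projector onto the invariant plane of $\pm\ii\omega_j$. The static gain of the $j$-th mode is the skew-symmetric matrix
\[
G_j:=-B_0^\T P_jJ_0^{-1}B_0\in\R^{m\times m}.
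\]

\begin{theorem}\label{thm:weak}
Let $m$ be even and $r<n$ be odd. Suppose that $(J_0,B_0)$ is controllable and
\begin{equation}\label{eq:gain}
\det\sum_{j\notin\mathcal I}G_j\ne0\qquad\text{for all }\mathcal I\subset\{1,\dots,n/2\}\text{ with }|\mathcal I|\le\tfrac{r-1}2 .
\end{equation}
Then \eqref{eq:lossless} has a neighbourhood in which no asymptotically stable system \eqref{eq:sys} has a fixed point of order $r$, for any of its Hamiltonians. If $r\le n-m+1$, the assumptions hold for almost every $B_0$.
\end{theorem}

The idea is that, as the damping vanishes, the projection space of a fixed point splits into complete modes and a space belonging to transmission zeros of the remaining modes. For odd $r$, one of these zeros must lie at $s=0$, which \eqref{eq:gain} excludes.

\begin{proof}
Suppose that systems $(A_k,B_k,C_k,D_k)$ converge to \eqref{eq:lossless} and have fixed points of order $r$ for some Hamiltonians $X_k$.

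\emph{Step 1: $X_k\to I$.} Let $(X,\tau)$ be an accumulation point of $(X_k,1)/(1+\|X_k\|)$. Dividing \eqref{eq:kyp} by $1+\|X_k\|$, we obtain
\[
\begin{bmatrix}J_0X-XJ_0&(\tau I-X)B_0\\ B_0^\T(\tau I-X)&0\end{bmatrix}\ge0 .
\]
This matrix has trace zero and therefore vanishes. So $(X-\tau I)J_0^pB_0=0$ for all $p\ge0$, and $X=\tau I$ by controllability. As $\|X\|+\tau=1$, we get $\tau=\frac12$, and hence $X_k\to I$. After the transformation \eqref{eq:change}, we may assume that $X_k=I$, and still $(A_k,B_k)\to(J_0,B_0)$.

\emph{Step 2: Each mode is removed from $B_\perp$ completely or not at all.} Let $Z_k$, $\Pi_k$ and $B_{\perp,k}=(I-\Pi_k)B_k$ be as in Lemma \ref{lem:fix}. Along a subsequence, $\Pi_k$ converges to an orthogonal projector $\Pi$ of rank $r$. Since $J_0$ has simple eigenvalues, for large $k$ we can write $A_k=T_k\diag(\lambda_{1,k},\dots,\lambda_{n,k})T_k^{-1}$, where the columns $t_{a,k}$ of $T_k$ come in conjugate pairs and converge to orthonormal eigenvectors $t_a$ of $J_0$. For $Y_k=T_k^{-1}Z_kT_k^{-*}\ge0$, \eqref{eq:res} reads
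\begin{equation}\label{eq:modal}
(\lambda_{a,k}+\bar\lambda_{b,k})\,(Y_k)_{ab}=\bigl(T_k^{-1}(B_{\perp,k}B_{\perp,k}^\T-B_kB_k^\T)T_k^{-*}\bigr)_{ab}.
\end{equation}
The right-hand side is bounded, and for $a\ne b$ the first factor has a nonzero limit. So the off-diagonal entries of $Y_k$ are bounded. Along a further subsequence, each diagonal entry either stays bounded or tends to infinity, and conjugate eigenvectors have equal entries. Let $\mathcal I$ be the set of modes whose entries tend to infinity, and let $P=\sum_{j\in\mathcal I}P_j$.

From
\[
0=\tr\bigl((I-\Pi_k)Z_k\bigr)=\sum_a(Y_k)_{aa}\|(I-\Pi_k)t_{a,k}\|^2+O(1),
\]
we see that $\Pi t_a=t_a$ whenever $(Y_k)_{aa}\to\infty$. Hence $\range P\subset\range\Pi$ and $2|\mathcal I|\le r-1$. If $(Y_k)_{aa}$ is bounded, then \eqref{eq:modal} and $\re\lambda_{a,k}\to0$ give $\|t_a^*(I-\Pi)B_0\|=\|t_a^*B_0\|$. Summing over all $a$, we obtain
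\[
\|(I-\Pi)B_0\|_{\rm F}=\|(I-P)B_0\|_{\rm F}.
\]
Since $I-P$ is the sum of the mutually orthogonal projectors $I-\Pi$ and $\Pi-P$, it follows that
\begin{equation}\label{eq:split}
(\Pi-P)B_0=0,\qquad B_{\perp,k}\to\widetilde B:=(I-P)B_0 .
\end{equation}

\emph{Step 3: Parity.} By \eqref{eq:gain}, the matrix $\widetilde B^\T J_0^{-1}\widetilde B=-\sum_{j\notin\mathcal I}G_j$ is nonsingular. In particular, $\widetilde B$ has full column rank. By \eqref{eq:res}, the range of $(I-\Pi_k)A_k\Pi_k$ lies in that of $B_{\perp,k}$. Because the limit has full column rank, we conclude that
\[
\range\bigl((I-\Pi)J_0\Pi\bigr)\subset\range\widetilde B .
\]
The space $\range(\Pi-P)$ has odd dimension, so the skew-symmetric compression of $J_0$ to it is singular. Choose $w\ne0$ in this space with $(\Pi-P)J_0w=0$. Also $PJ_0w=J_0Pw=0$. Therefore $J_0w=(I-\Pi)J_0\Pi w=\widetilde Bu$ for some $u$, and $u\neq0$ since $J_0$ is nonsingular. But \eqref{eq:split} gives
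\[
\widetilde B^\T J_0^{-1}\widetilde Bu=\widetilde B^\T w=B_0^\T(\Pi-P)w=0,
\]
a contradiction.

\emph{Step 4: Genericity.} Controllability holds for almost every $B_0$ because $J_0$ has simple eigenvalues. If $r\le n-m+1$, then at least $m/2$ modes lie outside each set $\mathcal I$ in \eqref{eq:gain}. The determinant is a polynomial in $B_0$, and it is nonzero when the columns of $B_0$ form a basis of the sum of $m/2$ of their planes.
\end{proof}

A skew-symmetric matrix of odd size is singular, so \eqref{eq:gain} never holds for odd $m$. This agrees with Theorem \ref{thm:index}.

\section{Application to RCL ladder networks}\label{sec:ladder}

Consider a ladder with $N$ sections that is driven by a current source at one end and a voltage source at the other. With capacitances $c_k>0$, inductances $\ell_k>0$, series resistances $\rho_k>0$ and shunt conductances $g_k\ge0$, its equations are
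\begin{equation}\label{eq:ladder}
c_k\dot v_k=i_{k-1}-i_k-g_kv_k,\qquad\ell_k\tfrac{\mathrm d}{\mathrm dt}i_k=v_k-v_{k+1}-\rho_ki_k,\qquad k=1,\dots,N,
\end{equation}
with inputs $(i_0,-v_{N+1})$ and outputs $(v_1,i_N)$. For $N=2$ and $g_k=0$, this is the network of \cite[Example 1]{GPBS} up to sign conventions. In the states $(\sqrt{c_1}\,v_1,\sqrt{\ell_1}\,i_1,\dots)$, it has the form \eqref{eq:sys} with $n=2N$, $m=2$, $C=B^\T$ and $D=0$. The matrix $J=J_0$ is irreducible tridiagonal, $R$ is diagonal, and the columns of $B=B_0$ are multiples of $e_1$ and $e_n$. Hence $J_0$ has simple eigenvalues and $(J_0,B_0)$ is controllable. No eigenvector of $J_0$ has a vanishing last entry, so $A$ is Hurwitz.

\begin{corollary}\label{cor:ladder}
For the ladder \eqref{eq:ladder}, the following holds.
\begin{itemize}
\item[(a)] If all $g_k>0$, there is a fixed point of every even order $r<N$.
\item[(b)] For almost all $(c_k,\ell_k)_{k=1}^N$, there is an $\varepsilon>0$ such that, if all $\rho_k,g_k<\varepsilon$, there is no fixed point of odd order for any Hamiltonian.
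\item[(c)] If $2N+1$ is prime, the conclusion of (b) holds for every uniform ladder, i.e.\ for $c_k=c$ and $\ell_k=\ell$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Here $R>0$. For $r<N$, the columns of $[B,\dots,A^rB]$ span the first $r+1$ and the last $r+1$ unit vectors, which are distinct. So Theorem \ref{thm:index} applies.

(b) The $(2,1)$ entry of $B_0^\T(sI-J_0)^{-1}B_0$ is a multiple of a corner entry of the inverse of a tridiagonal matrix, and thus a constant divided by $\det(sI-J_0)$. At $s=0$ it equals one, because $i_N=i_0$ in a lossless steady state. It is therefore
\[
\prod_{j=1}^N\frac{\omega_j^2}{s^2+\omega_j^2}=\sum_{j=1}^N\frac{\gamma_j\,\omega_j^2}{s^2+\omega_j^2},\qquad\gamma_j=\prod_{p\ne j}\frac{\omega_p^2}{\omega_p^2-\omega_j^2}.
\]
It follows that $G_j=\gamma_j\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $\sum_j\gamma_j=1$. Condition \eqref{eq:gain} holds for all odd $r<n$ if
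\[
\Psi:=\prod_{\emptyset\ne\mathcal J\subset\{1,\dots,N\}}\ \sum_{j\in\mathcal J}\gamma_j\ne0 .
\]
No factor vanishes identically as a function of the frequencies, since it tends to one as $\omega_j\to0$ for some $j\in\mathcal J$. Any $N$ distinct positive frequencies occur for some positive element values, by the Cauer continued fraction expansion of the lossless impedance $\sum_js/(s^2+\omega_j^2)$; see \cite{Guillemin}. Finally, $\Psi$ is a symmetric rational function of the $\omega_j^2$ and hence a rational function of the element values. It is not identically zero, so it is nonzero almost everywhere, and Theorem \ref{thm:weak} applies.

(c) For the uniform ladder, $c\ell\,\omega_j^2=2+2\cos\frac{2\pi j}{2N+1}$. If $2N+1$ is prime, the Galois group of $\mathbb Q(\cos\frac{2\pi}{2N+1})$ over $\mathbb Q$ permutes these $N$ numbers simply transitively, and it permutes the $\gamma_j$ accordingly. Each $\gamma_j$ thus has the field trace $\sum_p\gamma_p=1$. So $\sum_{j\in\mathcal J}\gamma_j$ has trace $|\mathcal J|\ne0$, and $\Psi\ne0$.
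\end{proof}

For instance, take the uniform ladder with $n=100$ states and sufficiently small positive $\rho_k$ and $g_k$. It has fixed points of the orders $2,4,\dots,48$, and it has none of any odd order, even after the Hamiltonian is replaced by the minimal KYP solution.

\section{Conclusion}\label{sec:conclusion}

For admissible systems, IRKA-PH has the fixed point index $\chi(m,r)$, independently of the system and its Hamiltonian. This guarantees a fixed point if $m$ is odd or $r$ is even, and it gives a sharp lower bound for the generic number of fixed points. If $m$ and $n$ are even and $r\le n-m+1$ is odd, there is no fixed point near almost every lossless system, and no choice of KYP solution restores one. For such systems, the reduced order of the proper part should be chosen even. Example \ref{ex:rot} shows that stopping tests should monitor the directions as well as the shifts. Our results do not say whether an existing fixed point attracts the iteration, and they do not quantify how weak the damping in Theorem \ref{thm:weak} has to be.

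\end{document}
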